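\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\eps{\varepsilon}
\def\R{{\mathbb R}}
\def\vol{{\rm vol}}
\def\one{{\mathbf 1}}
\def\dd{\,{\rm d}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{obs}[thm]{Observation}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fct}[thm]{Fact}
\newtheorem{que}[thm]{Question}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Approximating $L_1$-distances between mixtures on convex polynomial bodies in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study relative-error approximation of the $L_1$-distance between mixtures when the dimension
and the number of components are both part of the input. Recent work gives a polynomial-time
scheme for components that share a product or tree structure. We give fully polynomial randomized
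schemes for two classes that have no such structure.

In the first class each component is a polynomial on a bounded set defined by one convex
polynomial inequality, and all degrees are bounded by a constant. This includes mixtures of
Epanechnikov kernels with a separate bandwidth matrix for every component. In the second class the
components are Gaussians with arbitrary means and nonsingular covariances, each conditioned on its own
confidence ellipsoid of a common level $1-\alpha$; here the running time is also polynomial in $1/\alpha$.
Both schemes sample from thin shells along the boundaries of the components.

The problem becomes NP-hard if two convex inequalities are allowed, or if the Gaussians are
conditioned on intersections of slabs instead of ellipsoids. The case of unconditioned Gaussians remains open.
\end{abstract}

\section{Introduction}

Let ${\cal F}=\{f_1,\dots,f_m\}$ be a family of densities on $\R^N$, each a mixture of simple components.
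Following Mahalanabis and \v{S}tefankovi\v{c}~\cite{MS08}, we call a randomized algorithm a
{\em $(\delta,\eps)$-relative-error approximation scheme} if, with probability at least $1-\delta$, it
estimates all the distances $\|f_i-f_j\|_1$ within a factor $1\pm\eps$. An absolute error $\eps$ is
easy to achieve by the Monte Carlo method. A relative error is harder, because the components can cancel
and leave a distance that is exponentially small in the length of the input.

For $N=1$, the paper~\cite{MS08} gives such a scheme for piecewise polynomial densities, with the
Epanechnikov kernel as a motivating example. It also names normal mixtures as a class for which exact
computation may be impossible. Its algorithm sorts the endpoints of the pieces and handles each of the
resulting intervals. In $\R^N$ the pieces can cut the space into exponentially many cells, so
this approach is not available.

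The high-dimensional problem has received much attention recently. For two product distributions the
distance is \#P-hard to compute~\cite{BGM23} and has a fully polynomial
scheme~\cite{FGJW23}. There is also a scheme for two Gaussians~\cite{BFS25}. Mixtures of a constant number
of product distributions were treated in~\cite{FFYZ26,Fu26}. Bhattacharyya, Cormode, Fu, and
Meel~\cite{BCFM26} obtained a running time polynomial in the number of components, for mixtures of products
and for probabilistic circuits built on a common tree. Their algorithm compresses the domain one group of
coordinates at a time, and so it needs all components to factor in the same way. Neither a
radial kernel with compact support nor a family of Gaussians with unrelated covariance matrices has this property.

We obtain a running time polynomial in both the dimension and the number of components without any
factorization. We do not know of an earlier scheme of this kind for either of the following classes,
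even in the special case of mixtures of uniform distributions on ellipsoids.
\begin{itemize}
\item Components $p\cdot\one_{\{q\leq 0\}}$, where $p$ and $q$ are polynomials of degree at most a constant $d$,
$q$ is convex, and $\{q\leq 0\}$ is bounded (Theorem~\ref{t:poly}). Every component has its own $p$ and $q$.
No separation between the components is assumed, and the condition numbers and weights affect the running
time only through their bit length. The exponent of the running time depends on $d$.
\item Gaussians with arbitrary means and nonsingular covariances, each conditioned on Mahalanobis distance at most $R$
from its mean, for a common $R\geq\sqrt N$ (Theorem~\ref{t:gauss}). The running time is polynomial
if the discarded mass $\alpha$ is at least inverse polynomial.
\end{itemize}
Small changes to either class make the problem NP-hard (Proposition~\ref{p:two} and Theorem~\ref{t:hard}).

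The schemes rest on a rigidity property. The boundaries of two bodies of the above kind are either close
everywhere, or apart in most directions, up to polynomial factors. Consequently the singularity that a component has along
its boundary can be cancelled only by components whose supports are nearly the same. We group the supports into
clusters at every scale and show that different clusters cannot cancel each other by more than a
polynomial factor. This bounds $|f_i-f_j|/\|f_i-f_j\|_1$ pointwise by a function that is easy to sample from.

Section~\ref{s:env} recalls how such a bound is used. Section~\ref{s:body} states the rigidity property,
and Section~\ref{s:clus} applies it to clusters. The two schemes are in Sections~\ref{s:poly}
and~\ref{s:gauss}, and the hardness results are in Section~\ref{s:hard}. The appendix contains the proof of
a Remez-type inequality and the details of finite precision. Throughout, $N\geq 2$.

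\section{Envelopes}\label{s:env}

We use the following standard form of importance sampling (cf.~\cite{KLM89,LS10}).

\begin{lem}\label{l:mc}
Let $G\geq 0$ have integral $\Lambda$, and assume $|f|\leq B\,\|f\|_1\,G$ everywhere. Let $X$ have
density $G/\Lambda$ and let $Z=\Lambda|f(X)|/G(X)$. For $\eps\leq 1$, the average of
$3\Lambda B\eps^{-2}\ln(2/\delta)$ or more independent copies of $Z$ is within a factor $1\pm\eps$ of
$\|f\|_1$ with probability at least $1-\delta$.
\end{lem}

\begin{proof}
We have $E[Z]=\|f\|_1$ and $0\leq Z\leq\Lambda B\|f\|_1$. Apply the Chernoff bound.
\end{proof}

We call $G$ an {\em envelope}. For example, let $f$ be the difference of the uniform densities on
concentric balls of radii $1$ and $1-w$, with $w$ tiny. If $G$ is the sum of the two densities, then $B$ must be of order
$1/(Nw)$. If we add to $G$ the uniform density on the shell between the spheres, then $B$ becomes a constant.

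With many components the shells overlap, and $f$ could conceivably cancel on all but an exponentially small part
of each of them. We will show that, in our classes, shells of all widths together always give a good envelope. To
sample from the shells we need the following result.

\begin{fct}[\cite{DFK91,KLS97}]\label{f:dfk}
Let $K\subseteq\R^N$ be a convex body with a membership oracle, lying between given balls of radii
$2^{-L}$ and $2^L$. In time polynomial in $N$, $L$, and $1/\zeta$ one can estimate $\vol(K)$ within a factor $1\pm\zeta$
with probability $1-\zeta$. In the same time one can generate, to polynomially many bits, a random point whose law is within
total variation distance $\zeta$ of the uniform law on $K$.
\end{fct}

\section{Convex polynomial bodies}\label{s:body}

Fix $d\geq 2$ and let $\kappa=4d^2$. The constants $C,A_1,A_2,\dots$ and those hidden in $O(1)$ depend
only on $d$. The value of $C$ may change from line to line.

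\begin{dfn}
A {\em $d$-body} is a bounded set $K=\{x\in\R^N: q(x)\leq 0\}$, where $q$ is a convex polynomial of degree at most $d$
that takes a negative value. For each body we fix a {\em center}, which is a point $c$ with
$q(c)\leq\frac12\min q$. Any point $c$ with $K-K\subseteq\kappa(K-c)$ is called {\em central}.
We write $K(s)=c+s(K-c)$, where $c$ is the center unless another central point is specified.
\end{dfn}

Note that $q<0$ in the interior of $K$, and $q=0$ exactly on $\partial K$. Put a central point at the origin. The
{\em cone measure} $\sigma$ is the law of the radial projection to $\partial K$ of a uniform point of $K$. For $h\geq 0$,
\begin{equation}\label{e:polar}
\int_{\R^N} h(x)\dd x=N\,\vol(K)\int_{\partial K}\int_0^\infty h(su)\,s^{N-1}\dd s\dd\sigma(u).
\end{equation}
On each ray we will use two classical inequalities. If $F$ is a univariate polynomial of degree at most $d$ and
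$I\subseteq W$ are intervals, then
\begin{equation}\label{e:uni}
\max_W|F|\leq C\Big(\frac{|W|}{|I|}\Big)^{d}\frac1{|I|}\int_I|F|
\qquad\mbox{and}\qquad
\max_W|F'|\leq\frac{2d^2}{|W|}\max_W|F|.
\end{equation}
The first follows from the equivalence of norms on polynomials, and the second is Markov's inequality.

To compare two bodies, let $\Delta(K,K')$ be the least $t\geq 0$ such that
$$
K'\subseteq K+t(K-K)\qquad\mbox{and}\qquad K\subseteq K'+t(K'-K').
$$

\begin{lem}\label{l:basic}
Let $K,K',K''$ be $d$-bodies.
\begin{itemize}
\item[(a)] The center $c$ of $K$ satisfies $K-K\subseteq(\kappa/2)(K-c)$.
\item[(b)] $1+2\Delta(K,K'')\leq(1+2\Delta(K,K'))(1+2\Delta(K',K''))$.
\item[(c)] If $w\leq 1$ and $\Delta(K,K')\leq w/(2\kappa)$, then for dilations about any central point
\begin{equation}\label{e:sand}
K(1-w)\subseteq K'\subseteq K(1+w).
\end{equation}
\item[(d)] If \eqref{e:sand} holds with $w\leq 1/3$, then $\Delta(K,K')\leq 2w$. If, moreover, the dilations are about
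the center of $K$, then this point is central for $K'$.
\end{itemize}
\end{lem}

\begin{proof}
For (a), scale $q$ so that $\min q=-1$. On a chord of length $\ell$ through $c$ we have $|q+1/2|\leq 1/2$, and hence
$|q'|\leq d^2/\ell$. Since $q(c)\leq-1/2$, both endpoints are at distance at least $\ell/(2d^2)$ from $c$. Thus
$c-K\subseteq(2d^2-1)(K-c)$, which gives (a).

If $\Delta(K,K')=t$, then $K'-K'\subseteq(1+2t)(K-K)$. Composing the inclusions gives (b).

For the remaining parts put the point of dilation at the origin. In (c) we have $K'\subseteq K+t\kappa K$ and
$K\subseteq K'+t(1+2t)\kappa K\subseteq K'+wK$. Subtracting support functions gives $(1-w)K\subseteq K'$.
In (d) we have $K'\subseteq K+wK$ and $K=(1-w)K+wK\subseteq K'+2wK'$. If the origin is the center, then
$K'-K'\subseteq(1+w)(\kappa/2)K\subseteq\kappa K'$.
\end{proof}

The next lemma says that a polynomial cannot be small on a noticeable part of $\partial K$ unless it is small on all of
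$\partial K$. Inequalities of this type are well known for the interior of a convex body~\cite{CW01}.
They fail for the boundary of a general convex body, since a polynomial can vanish on just one facet of a polytope.
Our proof uses the valence method of Roytwarf and Yomdin~\cite{RY97} in planar sections, and is given in the appendix.

\begin{lem}\label{l:remez}
Let $\sigma$ be the cone measure of a $d$-body $K$ with respect to a central point. For every polynomial $P$ of degree at most $d$
and every $\eta\in(0,1]$,
$$
\sigma\Big\{u\in\partial K:\ |P(u)|<(\eta/N)^{A_1}\max_{\partial K}|P|\Big\}\leq\eta.
$$
\end{lem}

We can now prove the rigidity property.

\begin{lem}\label{l:rigid}
Let $K,K'$ be $d$-bodies with $\Delta(K,K')\geq t$, where $0<t\leq 1$. Assume that the origin is central for $K$, and
let $\eta\in(0,1]$. Then
$$
\sigma\big\{u\in\partial K:\ su\in\partial K'\mbox{ for some $s$ with }|s-1|\leq t(\eta/N)^{A_2}\big\}\leq\eta.
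$$
\end{lem}

\begin{proof}
Let $q$ be the polynomial defining $K'$, scaled so that $\max_K|q|=1$. Let $\beta=\max_{\partial K}|q|$ and
$\lambda=1/(\kappa+1)$. We claim that $\beta\geq\lambda t/16$.

Suppose not. By convexity $q\leq\beta<1$ on $K$, so $q(z)=-1$ for some $z\in K$. The point $-z/\kappa$ is in $K$, and
$0=\lambda z+(1-\lambda)(-z/\kappa)$. Hence $q(0)\leq-\lambda+\beta\leq-\lambda/2$. For $w=t/3$ and $u\in\partial K$, convexity gives
$$
q((1-w)u)\leq\beta-w\lambda/2<0,\qquad
q((1+w)u)\geq(1+w)q(u)-wq(0)\geq-2\beta+w\lambda/2>0.
$$
Thus \eqref{e:sand} holds, and Lemma~\ref{l:basic}(d) gives $\Delta(K,K')\leq 2t/3$, a contradiction.

The polynomial $s\mapsto q(su)$ is bounded by $1$ on $[0,1]$. By \eqref{e:uni} its derivative is bounded by $C$ on $[0,2]$.
So every $u$ in the set under consideration has $|q(u)|\leq Ct(\eta/N)^{A_2}$. Since $\eta/N\leq 1/2$, this is less than
$(\eta/N)^{A_1}\beta$ for a large enough constant $A_2$. Lemma~\ref{l:remez} finishes the proof.
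\end{proof}

\section{Clusters}\label{s:clus}

Let $K_1,\dots,K_k$ be $d$-bodies, not necessarily distinct. We organize them by single-linkage clustering.
(A similar tree is used in~\cite{HK18} to study the identifiability of finite mixtures.) Let
$$
w_j=2^{-j}\qquad\mbox{and}\qquad t_j=w_j/(8\kappa k).
$$
Fix integers $j_0\leq J$ such that
\begin{equation}\label{e:J}
w_{j_0}\leq\frac1{8N},\qquad\mbox{and}\qquad w_J\leq\Delta(K_i,K_\ell)\ \mbox{ whenever }K_i\neq K_\ell.
\end{equation}
For $j_0\leq j\leq J$, join $i$ and $\ell$ by an edge if $\Delta(K_i,K_\ell)<t_j$. The connected components of this graph are the
{\em clusters of level $j$}. For a cluster $U$, let $a(U)$ be its least element. If $j>j_0$, let $b(U)$ be the least element of the
cluster of level $j-1$ that contains $U$. A cluster is always taken together with its level.

Suppose that $i$ and $\ell$ are in the same cluster of level $j$ or $j-1$. Lemma~\ref{l:basic}(b) gives
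$1+2\Delta(K_i,K_\ell)\leq(1+4t_j)^k\leq 1+8kt_j$. By Lemma~\ref{l:basic}(c),
\begin{equation}\label{e:close}
K_i(1-w_j)\subseteq K_\ell\subseteq K_i(1+w_j),\qquad\mbox{and hence}\qquad\vol(K_\ell)\leq 2\,\vol(K_i).
\end{equation}

\begin{obs}\label{o:tele}
Let $p_i$ and $\phi_i$ be functions, with $\phi_i=\phi_\ell$ whenever $K_i=K_\ell$. Write $p_U=\sum_{i\in U}p_i$. Then
\begin{equation}\label{e:tele}
\sum_{i=1}^k p_i\phi_i=\sum_{U\ {\rm of\ level}\ j_0}p_U\,\phi_{a(U)}
+\sum_{j=j_0+1}^J\ \sum_{U\ {\rm of\ level}\ j}p_U\,(\phi_{a(U)}-\phi_{b(U)}),
\end{equation}
and at most $k$ terms on the right-hand side are nonzero.
\end{obs}

Indeed, the sum telescopes, and all bodies in a cluster of level $J$ are equal. An index can occur as $a(U)$ in a nonzero term
only at the first level at which it is the least element of its cluster.

We will bound every term of \eqref{e:tele} by the norm of the whole sum. The tool is the following lemma, which isolates the
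boundaries of one cluster along most rays.

\begin{lem}\label{l:ray}
Let $U$ be a cluster of level $j$. Let $K=K_{a(U)}$, with its center at the origin, and let
$$
w=w_j,\qquad W=[1-2w,1+2w],\qquad\tau=w(kN)^{-A_3}.
$$
For all $u$ in a subset of $\partial K$ of $\sigma$-measure at least $3/4$, there are a partition of $U$ into sets $U_\nu$ and pairwise
disjoint open intervals $I_\nu^-,I_\nu^+\subseteq W$ of length $\tau$ such that
\begin{equation}\label{e:jump}
\one_{K_i}(su)-\one_{K_i}(s'u)=\one_{U_\nu}(i)\qquad\mbox{for all }i\in[k],\ s\in I_\nu^-,\ s'\in I_\nu^+.
\end{equation}
\end{lem}

\begin{proof}
Let $i\in U$ and $\ell\notin U$, so that $\Delta(K_i,K_\ell)\geq t_j$. By \eqref{e:close} and Lemma~\ref{l:basic}(d), the origin is central for $K_i$.
Apply Lemma~\ref{l:rigid} to $K_i$ and $K_\ell$ with $\eta=1/(8k^2)$. The exceptional rays fill at most an $\eta$-fraction of $K_i$.
By \eqref{e:close}, the fraction of $K$ that they fill is at most $\big(\frac{1+w}{1-w}\big)^N\eta\leq 2\eta$. We discard these rays for all pairs $(i,\ell)$, and lose
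measure at most $1/4$.

Take a remaining $u$. For $i\in U$, let $r_iu$ be the unique point where the ray meets $\partial K_i$. Then $|r_i-1|\leq w$.
Choose $A_3$ so that $\tau\leq\frac12t_j(\eta/N)^{A_2}$. Then the set
$$
\bigcup_{i\in U}(r_i-\tau,r_i+\tau)\subseteq W
$$
contains no $s$ with $su\in\partial K_\ell$ and $\ell\notin U$. Let $I_\nu$ be its connected components, and let $U_\nu=\{i\in U:r_i\in I_\nu\}$.
Take $I_\nu^-$ and $I_\nu^+$ to be the leftmost and the rightmost open subintervals of $I_\nu$ of length $\tau$.
\end{proof}

\section{Piecewise polynomial functions}\label{s:poly}

We consider functions
\begin{equation}\label{e:f}
f=\sum_{i=1}^k p_i\,\one_{K_i},
\end{equation}
where the $K_i=\{q_i\leq 0\}$ are $d$-bodies and the $p_i$ are polynomials of degree at most $d$. The mixture weights are
absorbed in the $p_i$, which may take both signs.

\begin{rem}\label{r:input}
A function \eqref{e:f} is given by the rational coefficients of the $p_i$ and $q_i$, a rational interior point of each $K_i$,
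and a rational cube that contains all the bodies. Convexity of the $q_i$ is promised. For an ellipsoid the point and the cube are
easy to compute.
\end{rem}

\begin{thm}\label{t:poly}
Fix $d$. Let ${\cal F}$ consist of $m$ functions of the form \eqref{e:f}, each given as in Remark~\ref{r:input} by at most $L$ bits.
There is a $(\delta,\eps)$-relative-error approximation scheme for the $L_1$-distances between all pairs in ${\cal F}$ with running time
$m^2(L/\eps)^{O(1)}\ln(m/\delta)$. The exponent depends only on $d$, and not on the dimension or the number of components.
\end{thm}

The envelope consists of the uniform densities on the {\em shells}
$$
S_{i,0}=K_i\qquad\mbox{and}\qquad S_{i,j}=K_i\setminus K_i(1-w_j)\quad(j\geq 1).
$$

\begin{thm}\label{t:env}
Let $j_0=\lceil\log_2(8N)\rceil$, let $J\geq j_0$ satisfy \eqref{e:J}, and let
\begin{equation}\label{e:G}
G=\sum_{i=1}^k\sum_{j=0}^J\frac{\one_{S_{i,j}}}{\vol(S_{i,j})}.
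\end{equation}
For all real polynomials $p_1,\dots,p_k$ of degree at most $d$, the function \eqref{e:f} satisfies
$$
|f(x)|\leq(kN)^{O(1)}\,\|f\|_1\,G(x)\qquad\mbox{for every }x\in\R^N.
$$
\end{thm}

\begin{proof}
Take a cluster $U$ and use the notation of Lemma~\ref{l:ray}. Let
$$
M_U=\max\{|p_U(su)|:\ s\in W,\ u\in\partial K\}.
$$
We first show that
\begin{equation}\label{e:key}
w\,\vol(K)\,M_U\leq(kN)^{O(1)}\|f\|_1.
\end{equation}
Let $u$ be as in Lemma~\ref{l:ray}. By \eqref{e:jump}, every indicator $\one_{K_i}(su)$ is constant on each $I_\nu^\pm$. Hence
$f(su)$ agrees there with a polynomial $F_\nu^\pm(s)$ of degree at most $d$, and
$$
F_\nu^-(s)-F_\nu^+(s)=\sum_{i\in U_\nu}p_i(su)\qquad\mbox{for all }s\in\R.
$$
We sum over $\nu$ and apply \eqref{e:uni} to each $F_\nu^\pm$. The intervals are disjoint, so
\begin{equation}\label{e:oneray}
\max_{s\in W}|p_U(su)|\leq C\Big(\frac{4w}\tau\Big)^d\frac1\tau\int_W|f(su)|\dd s
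\leq\frac{(kN)^{O(1)}}{w}\int_W|f(su)|\dd s.
\end{equation}
Let $M_U$ be attained at $s=s_0$, and apply Lemma~\ref{l:remez} to the polynomial $u\mapsto p_U(s_0u)$ with $\eta=1/4$.
It shows that the left-hand side of \eqref{e:oneray} is at least $(4N)^{-A_1}M_U$ on a set of measure at least $3/4$. Therefore
$\int_W|f(su)|\dd s\geq wM_U(kN)^{-O(1)}$ on a set of measure at least $1/2$. Since $s^{N-1}\geq 1/2$ on $W$,
formula \eqref{e:polar} yields \eqref{e:key}.

Now use \eqref{e:tele} with $\phi_i=\one_{K_i}$. It has at most $k$ nonzero terms, and we bound them one by one.

If $U$ has level $j_0$, then $w\geq 1/(16N)$. We apply \eqref{e:uni} on each ray, to the intervals $W\subseteq[0,2]$, and get
$|p_U|\leq N^{O(1)}M_U$ on $K$. By \eqref{e:key},
$$
|p_U|\,\one_K\leq(kN)^{O(1)}\|f\|_1\,\one_K/\vol(K).
$$

If $U$ has level $j>j_0$, write $a=a(U)$ and $b=b(U)$. By \eqref{e:close}, the symmetric difference of $K_a$ and $K_b$ lies in
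$K_a(1+w)\setminus K_a(1-w)$, where $|p_U|\leq M_U$. It also lies in $S_{a,j}\cup S_{b,j}$, and each of these shells has volume at most
$2Nw\,\vol(K_a)$. Thus
\begin{equation}\label{e:wedge}
|\one_{K_a}-\one_{K_b}|\leq 2Nw_j\,\vol(K_a)\,G.
\end{equation}
Together with \eqref{e:key} this gives $|p_U|\,|\one_{K_a}-\one_{K_b}|\leq(kN)^{O(1)}\|f\|_1G$.
\end{proof}

It remains to bound the number of shells. The following lemma is proved in the appendix.

\begin{lem}\label{l:sep}
If $K\neq K'$ are $d$-bodies, each given as in Remark~\ref{r:input} by at most $L$ bits, then $\Delta(K,K')\geq 2^{-L^{O(1)}}$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{t:poly}]
Let $f$ be the difference of two members of ${\cal F}$. It has the form \eqref{e:f}, with $k,N=O(L)$.
Let $x_i$ be the given interior point of $K_i$. We find a rational center of $K_i$ by minimizing $q_i$ over the cube with absolute
error $|q_i(x_i)|/2$, using the ellipsoid method~\cite{GLS88}. By Lemma~\ref{l:sep} we can take $J=L^{O(1)}$.

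The envelope \eqref{e:G} has integral $\Lambda=k(J+1)$. To sample from $G/\Lambda$, choose $(i,j)$ uniformly, and put the center of $K_i$ at the origin.
Project a uniform point of $K_i$ radially to a point $u\in\partial K_i$. Output $su$, where $s$ is independent with density proportional to $s^{N-1}$ on
$[1-w_j,1]$. To evaluate $G$ we need membership tests and the numbers $\vol(S_{i,j})=(1-(1-w_j)^N)\vol(K_i)$.
The uniform points and the volumes are provided by Fact~\ref{f:dfk}.

By Theorem~\ref{t:env} and Lemma~\ref{l:mc}, $(L/\eps)^{O(1)}$ samples give relative error $\eps/4$ with probability $9/10$.
Section~\ref{a:prec} checks that with approximate samples and finite precision we still get relative error $\eps$ with probability $3/4$.
For each pair we output the median of $O(\ln(m/\delta))$ independent runs.
\end{proof}

\begin{rem}
A radial kernel $c_N(1-|x|^2)_+^e$, with center $c$ and invertible bandwidth matrix $B$, gives the component
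$c_N|\det B|^{-1}(1-|B^{-1}(x-c)|^2)_+^e$. The factor $c_N$ is common to all components. So Theorem~\ref{t:poly}
covers the uniform, Epanechnikov, biweight, and triweight kernels ($e=0,1,2,3$), with arbitrary rational weights, centers, and matrices.
\end{rem}

\begin{rem}
The envelope does not depend on the $p_i$. Suppose that all members of ${\cal F}$ use the same list of bodies. Then one
sample $X_1,\dots,X_t$ serves all pairs, and the vectors with coordinates $\Lambda f_i(X_\ell)/(tG(X_\ell))$ preserve all the distances within $1\pm\eps$.
As in~\cite{MS08}, Cauchy random projections~\cite{I06} can be applied to these vectors. The total number of arithmetic operations becomes
$m\big((L/\eps)\ln(m/\delta)\big)^{O(1)}+O(m^2\eps^{-2}\ln(m/\delta))$.
\end{rem}

\section{Trimmed Gaussians}\label{s:gauss}

Let $Y$ be a standard Gaussian vector in $\R^N$, let $R\geq\sqrt N$, and let $\alpha=P(|Y|>R)$. An {\em $R$-trimmed Gaussian} is
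the law of $c+BY$ conditioned on $|Y|\leq R$, where $B$ is an invertible matrix.

\begin{thm}\label{t:gauss}
Let ${\cal F}$ consist of $m$ mixtures of $R$-trimmed Gaussians, with a common rational $R\geq\sqrt N$. Assume that each mixture is given
by $R$ and by its rational weights, vectors $c$, and matrices $B$, using at most $L$ bits. There is a $(\delta,\eps)$-relative-error approximation scheme for the
$L_1$-distances between all pairs in ${\cal F}$ with running time $m^2(L/(\alpha\eps))^{O(1)}\ln(m/\delta)$.
\end{thm}

Let $\gamma_i(x)=|B_i^{-1}(x-c_i)|/R$. The ellipsoid $K_i=\{\gamma_i\leq 1\}$ is a $2$-body with center $c_i$. Let
$$
\chi(s)=\exp\big(R^2(1-s^2)/2\big),\qquad g_i=\chi(\gamma_i)\,\one_{K_i},\qquad h_i=g_i-\one_{K_i}=(\chi(\gamma_i)-1)_+.
$$
These functions depend only on the set $K_i$. We have $\|g_i\|_1=H\,\vol(K_i)$ for a number $H\geq 1$ that does not depend on $i$.
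The difference of two members of ${\cal F}$ is $f=\sum_{i=1}^kp_ig_i$, where now the $p_i$ are real numbers.

Put $T=kN/\alpha$. Both $R$ and $H$ are at most $T^{O(1)}$. Indeed, $R^2\leq N/\alpha$ because $E|Y|^2=N$. Let $\psi$ be the density of $|Y|$.
Since $R^2\geq N$, we have $\psi(R+s)\leq\psi(R)e^{-s^2/2}$ for $s\geq 0$, and so $\alpha\leq 2\psi(R)$. Hence
$H=(1-\alpha)N/(R\psi(R))\leq 2N/\alpha$.

\begin{lem}\label{l:genv}
Let $j_0=\lceil A_4\log_2T\rceil$ for a sufficiently large constant $A_4$. Let $J\geq j_0$ satisfy \eqref{e:J}, and let $G$ be given by \eqref{e:G}.
Let $\Omega$ be the maximum of $w_j\,|p_U|\,\vol(K_{a(U)})$ over all levels $j$ and all clusters $U$ of level $j$. Then
$$
|f|\leq T^{O(1)}\,\Omega\,\Big(G+\sum_{i=1}^k\frac{g_i}{\|g_i\|_1}\Big)\qquad\mbox{and}\qquad\Omega\leq T^{O(1)}\|f\|_1.
$$
\end{lem}

\begin{proof}
On $[0,1]$ the function $\chi$ decreases and $|\chi'|\leq R^2\chi$. Therefore, for all indices $a,b$ and points $x,y$,
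\begin{equation}\label{e:lip}
|h_a(x)-h_b(y)|\leq R^2\,|\gamma_a(x)-\gamma_b(y)|\,\max\{g_a(x),g_b(y)\}.
\end{equation}
Let $a=a(U)$ and $b=b(U)$ for a cluster $U$ of level $j>j_0$. In coordinates where $K_a$ is the unit ball, \eqref{e:close} shows that $|c_b|\leq w_j$
and that the semiaxes of $K_b$ are in $[1-w_j,1+w_j]$. It follows that $|\gamma_a-\gamma_b|\leq 3w_j$ on $K_a\cup K_b$. So
\begin{equation}\label{e:hdiff}
|h_a-h_b|\leq 3R^2w_j\,(g_a+g_b).
\end{equation}
The first inequality of the lemma now follows from \eqref{e:tele} with $\phi_i=g_i=\one_{K_i}+h_i$. We use
$|p_U|\leq\Omega/(w_j\vol(K_a))$ in every term, $1/w_{j_0}\leq T^{O(1)}$ at level $j_0$, and \eqref{e:wedge} and \eqref{e:hdiff} at the other levels.

For the second inequality take a cluster $U$ that attains $\Omega$, and use the notation of Lemma~\ref{l:ray}. We have
$f=\sum p_i\one_{K_i}+h$, where $h=\sum p_ih_i$. We will show that on most rays $h$ varies too little to hide the jumps of the first sum.
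In what follows, the exponents in $T^{O(1)}$ do not depend on $A_4$.

Let $\eta=1/(8k)$, and for $u\in\partial K$ let $m_\ell(u)=\max_{s\in W}g_\ell(su)$. Call the index $\ell$ {\em near} if $\sigma\{m_\ell>0\}>\eta$.
Let $\ell$ be near and let $\Gamma=\max_K\gamma_\ell=\max_{\partial K}\gamma_\ell$. The function $s\mapsto\gamma_\ell(su)$ is Lipschitz with constant
$\gamma_\ell(u)+\gamma_\ell(0)\leq 2\Gamma$. Thus $m_\ell(u)>0$ implies $\gamma_\ell(u)\leq 1+4w\Gamma$. Lemma~\ref{l:remez}, applied to the polynomial
$\gamma_\ell^2$, gives $(\eta/N)^{A_1}\Gamma\leq 1+4w\Gamma$. For large $A_4$ we have $8w\leq(\eta/N)^{A_1}$, and so
\begin{equation}\label{e:Gamma}
\Gamma\leq\Gamma_0:=2(N/\eta)^{A_1}\leq T^{O(1)}.
\end{equation}

Next we bound $m_\ell$. Let $\tilde g_\ell$ be $\chi(\gamma_\ell)$ restricted to $\{\gamma_\ell\leq 1+1/N\}$. Then $\|\tilde g_\ell\|_1\leq 3H\,\vol(K_\ell)$.
Let $\xi=1/(4\Gamma_0NR^2)$. When $s$ increases by at most $\xi$, the value $\gamma_\ell(su)$ changes by at most $1/(2NR^2)$. Hence
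$\tilde g_\ell(s'u)\geq g_\ell(su)/2$ for $s'\in[s,s+\xi]$. By \eqref{e:polar},
$$
3H\,\vol(K_\ell)\geq N\,\vol(K)\,\frac\xi4\int m_\ell\dd\sigma.
$$
So, outside a set of measure $\eta$,
\begin{equation}\label{e:ml}
m_\ell(u)\leq T^{O(1)}\,\vol(K_\ell)/\vol(K).
\end{equation}
We discard this set for each near $\ell$, and the set $\{m_\ell>0\}$ for each other $\ell$. The total loss is at most $1/8$.
Thus a set of measure at least $1/2$ of the points $u$ from Lemma~\ref{l:ray} remains. Fix such a $u$.

Expand $h$ by \eqref{e:tele}, and consider the segment $\{su:s\in W\}$. The term of a cluster $U'$ of level $j'>j_0$ has absolute value at most
$$
3R^2w_{j'}\,|p_{U'}|\,\big(m_{a(U')}(u)+m_{b(U')}(u)\big)\leq T^{O(1)}\,\Omega/\vol(K)
$$
on the segment, by \eqref{e:hdiff} and \eqref{e:ml}. The term of a cluster $U'$ of level $j_0$ vanishes on the segment if $a(U')$ is not near.
Otherwise, by \eqref{e:lip}, \eqref{e:Gamma}, and $|W|\leq 4w_{j_0}$, it varies by at most
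$$
8R^2\,\Gamma_0\,w_{j_0}\,|p_{U'}|\,m_{a(U')}(u)\leq T^{O(1)}\,\Omega/\vol(K).
$$
There are at most $k$ nonzero terms, and $\Omega/\vol(K)=w|p_U|\leq T^{-A_4}|p_U|$. So for large $A_4$ any two values of $h$ on the segment differ by at most $|p_U|/(2k)$.

Some part $U_\nu$ has $|\sum_{i\in U_\nu}p_i|\geq|p_U|/k$. By \eqref{e:jump}, $|f(su)-f(s'u)|\geq|p_U|/(2k)$ for all $s\in I_\nu^-$ and $s'\in I_\nu^+$.
Therefore $\int_W|f(su)|\dd s\geq\tau|p_U|/(2k)$. Now \eqref{e:polar} gives
$\|f\|_1\geq N\,\vol(K)\,\tau|p_U|/(8k)\geq T^{-O(1)}\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gauss}]
We proceed as in the proof of Theorem~\ref{t:poly}, with the envelope $G+\sum g_i/\|g_i\|_1$ from Lemma~\ref{l:genv}.
Since $R^2\geq N$, we have $\alpha\leq 1/2$, so trimmed Gaussians can be sampled by rejection. The number $H$ is a one-dimensional integral.
\end{proof}

\section{Hardness}\label{s:hard}

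Theorem~\ref{t:poly} does not extend to pieces defined by two convex inequalities. The reason is the known hardness of
maximizing a convex quadratic over an $\ell_4$-ball (cf.~\cite{Ste05}). We include a short proof.

\begin{pro}\label{p:two}
Given a $4$-body $K$ and an ellipsoid $E$, both centered at the origin, it is NP-hard to decide whether $\|\one_K-\one_{K\cap E}\|_1>0$.
\end{pro}

\begin{proof}
The Partition problem asks whether a given nonzero $a\in{\mathbb Z}^n$ is orthogonal to some $v\in\{-1,1\}^n$. Let $\eta=1/(8|a|^2)$ and
$$
K=\Big\{x:\sum x_i^4\leq n\Big\},\qquad E=\Big\{x:|x|^2-\frac{(a\cdot x)^2}{2|a|^2}\leq n-\eta\Big\}.
$$
A solution $v$ lies in $K\setminus E$, and then $K\setminus E$ has positive volume. Conversely, let $x\in K\setminus E$ and let $v$ be a nearest sign vector.
Then $|x-v|^2\leq\sum(x_i^2-1)^2\leq 2(n-|x|^2)$. In particular $|x|^2\leq n$. Since $x\notin E$, we get $|x-v|^2<2\eta$ and $(a\cdot x)^2<2\eta|a|^2$.
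So the integer $|a\cdot v|$ is less than $2\sqrt{2\eta}\,|a|=1$.
\end{proof}

The next theorem shows that the shape of the trimming matters in Theorem~\ref{t:gauss}. It also shows that the
scheme of~\cite{BCFM26} has no analogue for linear images of product distributions, unless ${\rm NP}={\rm RP}$.
Let $\pi_{n,n'}$ be the standard Gaussian law on $\R^{n+n'}$, conditioned on the first $n$ coordinates being in $[-n,n]$.
This is a log-concave product distribution.

\begin{thm}\label{t:hard}
Given $n$, $n'$, and two mixtures of invertible linear images of $\pi_{n,n'}$, with rational weights and matrices, it is NP-hard to approximate
their $L_1$-distance within a factor $2^{L^{1/3}}$, where $L$ is the length of the input.
\end{thm}

\begin{proof}
We use a finite difference to produce a high power of a quadratic form. As in~\cite{BBDKV11}, the integral of this power reveals the maximum of the form.

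Take a graph with $n\geq 2$ vertices, $n'\geq 1$ edges, and maximum cut $\mu$. Let $M$ be its signed $n'\times n$ incidence matrix.
The maximum of $|Mx|$ on $[-n,n]^n$ equals $2n\sqrt\mu$ and is attained at a vertex $v$ of the cube. Let $D=n^8$ and $h=1/(12n^2D^2)$.
For $j=0,\dots,D$, take the image of $\pi_{n,n'}$ under $(x,y)\mapsto(x,y+jhMx)$, with weight $2^{1-D}\binom Dj$. The even $j$ form a mixture $f_1$, and the odd $j$
form a mixture $f_2$. The input has length $L=O(n^{16})$.

Let $\varphi$ be the standard normal density on $\R$. Fix $x$, and rotate $y$ so that $Mx$ points along a coordinate axis. We obtain
$$
\|f_1-f_2\|_1=2^{1-D}\,E_x\big[\Phi(h|Mx|)\big],\qquad
\Phi(s)=\Big\|\sum_{j=0}^D(-1)^j\binom Dj\varphi(\cdot-js)\Big\|_1.
$$
The function inside the norm is $s^DE[\varphi^{(D)}(\cdot-sV)]$, where $V$ is a sum of $D$ independent uniform variables on $[0,1]$.
With $a_D=\|\varphi^{(D)}\|_1$, this gives
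$$
s^D(a_D-Ds\,a_{D+1})\leq\Phi(s)\leq s^Da_D.
$$
The Fourier transform at frequency $\sqrt D$ shows that $a_D\geq(D/e)^{D/2}$. The $L_2$-norm of the Hermite polynomial shows that $a_D\leq\sqrt{D!}$.
By Stirling's formula both $a_D$ and $a_{D+1}$ are at most $3D(D/e)^{D/2}$. Since $s=h|Mx|\leq 1/(6D^2)$, we get $\Phi(s)\geq s^Da_D/2$.

On the cube $(1-1/D)v+[-n/D,n/D]^n$ we have $|Mx|^D\geq(1-2/D)^D|Mv|^D\geq|Mv|^D/16$. The vector $x$ lies in this cube with probability at least $D^{-n}e^{-n^3/2}$.
Altogether,
$$
\ln\|f_1-f_2\|_1=D\ln\big(hn\sqrt{D/e}\big)+\frac D2\ln\mu\pm O(n^3).
$$
Since $\mu\leq n^2$, changing $\mu$ by one changes $(D/2)\ln\mu$ by at least $n^6/4$. An approximation within $2^{L^{1/3}}$ gives the left-hand side with error
$O(n^{16/3})$. So it determines $\mu$ for all large $n$.
\end{proof}

\begin{rem}
Neither Theorem~\ref{t:gauss} nor Theorem~\ref{t:hard} settles the case of ordinary Gaussian mixtures. Trimming changes a distance by at most $4\alpha$, but this is an absolute error,
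and the relative change can be large. In the proof of Theorem~\ref{t:hard}, the moment $E|Mx|^D$ is easy to approximate if $x$ is an unconditioned Gaussian vector.
\end{rem}

\begin{que}
Is there a relative-error scheme, polynomial in the dimension and in the number of components, for mixtures of untrimmed Gaussians with arbitrary covariances?
Is there one for weighted sums of indicators of polytopes given by their facets, for which Lemma~\ref{l:rigid} fails?
\end{que}

\begin{thebibliography}{BBDKV11}

\bibitem[BBDKV11]{BBDKV11}
V.~Baldoni, N.~Berline, J.~A. De~Loera, M.~K\"oppe, and M.~Vergne.
How to integrate a polynomial over a simplex. {\em Math. Comp.}, 80:297--325, 2011.

\bibitem[BCFM26]{BCFM26}
A.~Bhattacharyya, G.~Cormode, Y.~Fu, and K.~S. Meel.
Total variation distance estimation through domain reduction. arXiv:2609.18707, 2026.

\bibitem[BFS25]{BFS25}
A.~Bhattacharyya, W.~Feng, and P.~Srivastava.
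Approximating the total variation distance between Gaussians. In {\em AISTATS}, 2025.

\bibitem[BGM$^+$23]{BGM23}
A.~Bhattacharyya, S.~Gayen, K.~S. Meel, D.~Myrisiotis, A.~Pavan, and N.~V. Vinodchandran.
On approximating total variation distance. In {\em IJCAI}, 2023.

\bibitem[CW01]{CW01}
A.~Carbery and J.~Wright.
Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$.
{\em Math. Res. Lett.}, 8:233--248, 2001.

\bibitem[DFK91]{DFK91}
M.~Dyer, A.~Frieze, and R.~Kannan.
A random polynomial-time algorithm for approximating the volume of convex bodies. {\em J. ACM}, 38:1--17, 1991.

\bibitem[FFYZ26]{FFYZ26}
W.~Feng, Y.~Fu, M.~Yang, and A.~Zhang.
On computing total variation distance between mixtures of product distributions. arXiv:2605.03839, 2026.

\bibitem[FGJW23]{FGJW23}
W.~Feng, H.~Guo, M.~Jerrum, and J.~Wang.
A simple polynomial-time approximation algorithm for the total variation distance between two product distributions.
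{\em TheoretiCS}, 2, 2023.

\bibitem[Fu26]{Fu26}
Y.~Fu. On deterministically computing total variation distance via zonotope compression. arXiv:2609.24235, 2026.

\bibitem[GLS88]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
{\em Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Hay94]{Hay94}
W.~K. Hayman. {\em Multivalent Functions}. Cambridge University Press, second edition, 1994.

\bibitem[HK18]{HK18}
P.~Heinrich and J.~Kahn.
Strong identifiability and optimal minimax rates for finite mixture estimation. {\em Ann. Statist.}, 46:2844--2870, 2018.

\bibitem[Ind06]{I06}
P.~Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation.
{\em J. ACM}, 53:307--323, 2006.

\bibitem[KLM89]{KLM89}
R.~M. Karp, M.~Luby, and N.~Madras.
Monte-Carlo approximation algorithms for enumeration problems. {\em J. Algorithms}, 10:429--448, 1989.

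\bibitem[KLS97]{KLS97}
R.~Kannan, L.~Lov\'asz, and M.~Simonovits.
Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. {\em Random Structures Algorithms}, 11:1--50, 1997.

\bibitem[LS10]{LS10}
M.~Langberg and L.~J. Schulman. Universal $\eps$-approximators for integrals. In {\em SODA}, 2010.

\bibitem[Mah64]{Mah64}
K.~Mahler. An inequality for the discriminant of a polynomial. {\em Michigan Math. J.}, 11:257--262, 1964.

\bibitem[M\v{S}08]{MS08}
S.~Mahalanabis and D.~\v{S}tefankovi\v{c}.
Approximating $L_1$-distances between mixture distributions using random projections. arXiv preprint, April 2008.

\bibitem[RY97]{RY97}
N.~Roytwarf and Y.~Yomdin. Bernstein classes. {\em Ann. Inst. Fourier}, 47:825--858, 1997.

\bibitem[Ste05]{Ste05}
D.~Steinberg. Computation of matrix norms with applications to robust optimization. Master's thesis, Technion, 2005.

\end{thebibliography}

\section{Appendix}

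\subsection{A Remez inequality on the boundary}\label{a:remez}

We use the following theorem of Cartwright.

\begin{fct}[Theorem~2.3 of~\cite{Hay94}]\label{f:cart}
Let $\psi(z)=\sum a_jz^j$ be holomorphic in $|z|<1$ and take no value more than $p$ times. Then for $r<1$,
$$
\max_{|z|\leq r}|\psi(z)|\leq A(p)\,(1-r)^{-2p}\max_{0\leq j\leq p}|a_j|,
$$
where $A(p)$ depends only on $p$.
\end{fct}

\begin{proof}[Proof of Lemma~\ref{l:remez}]
Put the central point at the origin, and let $p=d^2$.

\medskip\noindent{\bf The planar case.}
We show that for $N=2$ and $0<\xi\leq 1$,
\begin{equation}\label{e:plane}
\sigma\Big\{|P|<C^{-1}\xi^p\max_{\partial K}|P|\Big\}\leq C\xi.
\end{equation}
This statement is invariant under linear maps. We have $K\subseteq\kappa(K\cap-K)$. By John's theorem we may therefore assume that $K$ lies between the discs of radii $1$ and $2\kappa$
about the origin. Write $\partial K$ in polar coordinates as $r=r(\theta)$. The density of $\sigma$ with respect to $\theta$ is at most $C$.

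Scale $q$ so that $\min q=-1$. Then $|q|\leq 1$ on the unit disc, so the coefficients of $q$ are bounded by $C$. As in the proof of Lemma~\ref{l:rigid},
$q(0)\leq-1/(\kappa+1)$. Let $Q(r,\theta)=q(r\cos\theta,r\sin\theta)$. By convexity, $\partial Q/\partial r\geq|q(0)|/(2\kappa)\geq 1/C$ at $r=r(\theta)$.
The derivatives of $Q$ of order at most $2$ are bounded by $C$ for complex $r,\theta$ with $|r|\leq 2\kappa+1$ and $|{\rm Im}\,\theta|\leq 1$. By the holomorphic implicit function
theorem, $r(\theta)$ extends to the disc of radius $\rho$ about any real $\theta_0$, where $\rho\in(0,1]$ depends only on $d$.

Let $x(\theta)=(r(\theta)\cos\theta,r(\theta)\sin\theta)$ and $\phi(\theta)=P(x(\theta))$. If $\phi$ is constant, there is nothing to prove.
Otherwise we claim that $\phi$ takes no value more than $p$ times in such a disc. Since $q(0)\neq 0$, the function $r$ does not vanish.
So $x(\theta)$ determines $e^{2i\theta}$, and the map $x$ is injective on the disc. Some irreducible complex factor $q_1$ of $q$ vanishes identically on its image.
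For $y\in{\mathbb C}$ the polynomial $P-y$ is not divisible by $q_1$, because $\phi$ is not constant. By B\'ezout's theorem the equation $\phi=y$ has at most $p$ distinct solutions.
The same bound holds with multiplicities, since a multiple solution splits when $y$ is perturbed.

Let $\psi(z)=\phi(\theta_0+\rho z)$ and $\mu(\theta_0)=\max_{|z|\leq 1/2}|\psi|$. Cauchy's estimates and Fact~\ref{f:cart} give $|\psi|\leq C\mu(\theta_0)$ for $|z|\leq 3/4$.
Let $z_1,z_2,\dots$ be the zeros of $\psi$ in $|z|<3/4$; there are at most $p$ of them. Write $\psi=b\psi_1$, where $b$ is their Blaschke product for this disc.
Then $\psi_1$ has no zeros in the open disc, $|\psi_1|\leq C\mu(\theta_0)$, and $|\psi_1|\geq\mu(\theta_0)$ at some point with $|z|\leq 1/2$. Harnack's inequality, applied to
$\ln(C\mu(\theta_0)/|\psi_1|)$, shows that $|\psi_1|\geq\mu(\theta_0)/C$ for all $|z|\leq 1/2$. The factor of $b$ that corresponds to $z_j$ has modulus at least $|z-z_j|/2$. Consequently
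\begin{equation}\label{e:local}
|\phi(\theta)|\geq\xi^p\mu(\theta_0)/C
\end{equation}
for all real $\theta$ with $|\theta-\theta_0|\leq\rho/2$, except for a set of length at most $2p\xi\rho$.

Cover $[0,2\pi]$ by $O(1)$ such intervals, with centers $\rho/2$ apart. Consecutive intervals overlap in length $\rho/2$. Taking $\xi=1/(8p)$ in \eqref{e:local}, we see that their
values of $\mu$ are within a factor $C$ of each other. One of these values is at least $\max_{\partial K}|P|$, and hence all of them are at least $\max_{\partial K}|P|/C$.
Now \eqref{e:local}, for general $\xi$, gives \eqref{e:plane}.

\medskip\noindent{\bf The general case.}
Let $|P|$ attain its maximum on $\partial K$ at $u_0$. Let $X$ be uniform in $K$, and condition on the plane $\Pi$ spanned by $u_0$ and $X$.
The section $K_\Pi=K\cap\Pi$ is a planar $d$-body for which the origin is central. The maximum of $|P|$ on its boundary is $|P(u_0)|$.

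The conditional density of $X$ on $K_\Pi$ is proportional to $|\ell|^{N-2}$, where $\ell$ is a nonzero linear form on $\Pi$ that vanishes at $u_0$.
Let $|\ell|$ attain its maximum on $K_\Pi$ at $z$. The set $z+(K_\Pi-z)/N$ has an $N^{-2}$-fraction of the area of $K_\Pi$. On this set $|\ell|\geq(1-2/N)|\ell(z)|$, and so
$|\ell|^{N-2}\geq e^{-2}|\ell(z)|^{N-2}$. Thus the conditional density is at most $8N^2$ times the uniform density on $K_\Pi$.

It follows that \eqref{e:plane} holds in $\R^N$, with the right-hand side $8CN^2\xi$. Take $\xi=\eta/(8CN^2)$. Since $\eta/N\leq 1/2$, we have
$C^{-1}\xi^p\geq(\eta/N)^{A_1}$ for a suitable $A_1$.
\end{proof}

\subsection{Separation of distinct bodies}

\begin{proof}[Proof of Lemma~\ref{l:sep}]
Let $q,q'$ define $K,K'$, and let $w=2\kappa\Delta(K,K')$. We may assume $w\leq 1/3$. Put at the origin a rational center of $K$ with $L^{O(1)}$ bits.
Then \eqref{e:sand} holds, so the origin is interior to both bodies.

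For $v\neq 0$, let $r(v)$ and $r'(v)$ be the unique positive roots of $q(sv)$ and $q'(sv)$. These roots are simple, so $r-r'$ is real analytic on the connected set $\R^N\setminus\{0\}$.
It is homogeneous and not identically zero. Hence it is not identically zero on the hyperplane $\{v_1=1\}$.

On any line in this hyperplane, $r-r'$ either vanishes identically or has at most $d^2$ zeros. Indeed, the zeros correspond to zeros of $q'$ on the boundary of a planar section of $K$.
That boundary is an analytic curve, so it lies on one irreducible curve of degree at most $d$, and B\'ezout's theorem applies.
By induction over the coordinates, $r(v)\neq r'(v)$ for some $v\in\{1\}\times\{0,1,\dots,d^2\}^{N-1}$.

For this $v$, the numbers $r(v)$ and $r'(v)$ are distinct roots of $q(sv)q'(sv)$. This polynomial has degree at most $2d$ and rational coefficients with $L^{O(1)}$ bits.
Its roots have modulus at most $2^{L^{O(1)}}$. By the root separation bound~\cite{Mah64}, applied to its square-free part, distinct roots differ by at least $2^{-L^{O(1)}}$.
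So $w\geq|r'(v)/r(v)-1|\geq 2^{-L^{O(1)}}$.
\end{proof}

\subsection{Finite precision}\label{a:prec}

We use the notation of Lemma~\ref{l:mc}, with $G$ standing for the envelope of either scheme. Let $t$ be the number of samples. We write ${\rm poly}$ for a polynomial in $L$ and $1/\eps$,
and also in $1/\alpha$ in the case of Theorem~\ref{t:gauss}.

With probability $0.99$ all the volumes are estimated within a factor $1\pm\eps/10$. This changes every value of $Z$ by at most such a factor.
We generate each sample with total variation error at most $1/(100t)$. Then, with probability $0.99$, the samples before rounding can be coupled to agree with ideal ones.
The radial projection is computed by bisection. It is $2^{\rm poly}$-Lipschitz outside a ball of radius $2^{-\rm poly}$ about the center, and with probability $0.99$ no uniform point falls in that ball.
So we obtain polynomially many bits of each ideal sample $X$ in polynomial time.

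It remains to see that rounding $X$ changes $Z$ by at most $\eps\|f\|_1/10$. The density of $X$ is at most $2^{\rm poly}$, and the convex sets $K_i$ and $K_i(1-w_j)$ lie in a cube of side $2^{\rm poly}$.
Hence there is a $\varrho=2^{-\rm poly}$ such that, with probability $0.99$, the balls of radius $\varrho$ about all $t$ samples miss the boundaries of all these sets.

In Theorem~\ref{t:poly}, $G$ is constant on such a ball, and $f$ is a polynomial bounded there by $B\|f\|_1G$. By Markov's inequality, moving $X$ by $\xi\leq\varrho$ changes $Z$ by at most
$d^2(\xi/\varrho)\Lambda B\|f\|_1$. So $\xi=2^{-\rm poly}$ suffices, and $f$ is evaluated exactly at the rounded point.

In Theorem~\ref{t:gauss}, we first merge the components that have equal ellipsoids. If all the weights cancel, the distance is $0$.
Otherwise a cluster of level $J$ shows that $\Omega\geq 2^{-\rm poly}$, and Lemma~\ref{l:genv} gives $\|f\|_1\geq 2^{-\rm poly}$.
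Since $Z$ is $2^{\rm poly}$-Lipschitz on each ball, polynomially many bits suffice both for the sample and for the evaluation of $Z$.

\end{document}
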